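# Sharp log log rates for the duality gap of quantal response equilibria in random games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the quantal response equilibrium (QRE) of a typical zero-sum game is from being a Nash equilibrium. For $n\times n$ games at inverse temperature $\beta$, the worst-case duality gap has order $\beta^{-1}\log n$. We show that independent Gaussian payoffs turn the logarithm into a double logarithm. If $\beta/\sqrt n\to\infty$, the gap is $(\log\log n+\gamma+o(1))/\beta$, where $\gamma$ is Euler's constant. If $\beta/\sqrt n$ has a positive finite limit, the same formula holds with another explicit constant. If $\beta/\sqrt n\to0$, we find the leading term and the threshold below which the QRE is no better than uniform play. Along the whole QRE path of one random game, $\beta$ times the gap peaks at $(2+o(1))\log\log n$. We also show that the largest weight in the Nash equilibrium is $(2+o(1))\sqrt{\pi\log n}/n$.

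## 1 INTRODUCTION

Large zero-sum games are often solved by adding an entropy term to each player's objective. The regularized game has a unique solution, the *quantal response equilibrium* (QRE) [13], which first-order methods find quickly [4]. The price is that the QRE can be exploited in the original game. Raising the inverse temperature $\beta$ improves the guarantee on this error but slows the computation.

Nguyen, Iverson, Wijetunga, Chang and Wang [16] identified the worst case. For bounded $n\times n$ games and large $\beta$, the largest duality gap lies between $\beta^{-1}\log(n-1)$ and $2\beta^{-1}\log n$. Their argument splits the gap into two single-player Gibbs errors and realizes both worst cases in one rank-one game. They also report that Gaussian $20\times20$ games have a visibly smaller gap.

This leaves a question: *does a typical game improve only the constant, or does it have a different rate?*

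The single-player decomposition does not answer it, because each player's potential depends on the opponent's strategy. Knowing the limiting histogram of the equilibrium weights is not enough either, because the gap depends on the single largest weight.

**Contributions.** We answer the question at every temperature for square Gaussian games. The main step (Section 4) reduces each player's error to a scalar equation driven by the largest of $n$ nearly Gaussian fields. This equation contains a term for the opponent's reaction, which changes the rate. We obtain the following.

- **Low and intermediate temperatures** (Section 5). If $\beta/\sqrt n\to t_0\in(0,\infty]$, the gap is $(\log\log n+c(t_0)+o(1))/\beta$, and $c(\infty)$ is Euler's constant (Proposition 5).
- **High temperatures** (Section 6). If $\beta/\sqrt n\to0$, we find the gap up to a factor $1+o(1)$. It equals that of uniform play until $\beta\sim\sqrt{n/(2\log n)}\,\log\log n$ (Proposition 7).
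- **All temperatures at once** (Section 7). With high probability, one random game obeys the bound $(2+o(1))\beta^{-1}\log\log n$ for every $\beta$, and the constant 2 is sharp (Proposition 9). We also find the largest Nash equilibrium weight (Corollary 11).

## 2 RELATED WORKS

**Error of the QRE.** The upper bound $2\beta^{-1}\log n$ is standard [4]. The matching lower bound, the decomposition (2) below, and the experiment behind our question are from [16].

**Random zero-sum games.** Faris and Maier [6] and Jonasson [12] studied the value and the size of the equilibrium support. Cosson and Massoulié [5] proved that the value of the Gaussian game fluctuates on the scale $1/n$. Zhou [19] obtained limit laws for the value and the support size, and showed that the squared weights sum to $(\pi+o(1))/n$.

In physics, Berg and Engel [3] computed the distribution of Nash weights by the replica method, and Ichikawa [11] treated a thermal version of the min-max problem. Galla and Farmer [8] derived self-consistent equations for the fixed points of logit learning. The profile in Lemma 2 is of the type predicted in [3, 8], and we do not claim its form as new. We know of no earlier asymptotics for the duality gap of the QRE in a random game.

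**Gaussian methods.** Our auxiliary game is the one in Gordon's inequality [10] and the convex Gaussian min-max theorem [18]. Its zero-temperature version is used in [5]. Those comparisons concern optimal values and do not directly locate one coordinate of the solution. We therefore compare densities through the Kac–Rice formula [2].

Related tools include the conic kinematic formula [1] and McLennan's count of equilibria [14]. Our expansion of an expected determinant follows an idea of Godsil and Gutman [9]. The reaction term is the analogue of the Onsager term in spin glasses [17].

## 3 PROBLEM SETTING AND STATEMENT

### 3.1 PROBLEM SETTING

**Games and QRE.** Let $A\in\mathbb R^{n\times n}$. Player 1 chooses a probability vector $\mu$ to minimize $\mu^\top A\nu$, and Player 2 chooses $\nu$ to maximize it. The duality gap, or Nikaido–Isoda error, is
$$\mathrm{NI}(\mu,\nu)=\max_j(A^\top\mu)_j-\min_i(A\nu)_i .$$
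It vanishes exactly at mixed Nash equilibria. The QRE $(\mu^\beta,\nu^\beta)$ is the unique solution of
$$\mu_i\propto e^{-\beta(A\nu)_i},\qquad \nu_j\propto e^{\beta(A^\top\mu)_j}.\tag{1}$$
Write $\mathrm{NI}_\beta$ for its gap. Adding and subtracting $\mu^\top A\nu$ gives the decomposition of [16] in the form
$$\beta\,\mathrm{NI}_\beta=\Gamma(\mu^\beta)+\Gamma(\nu^\beta),\qquad \Gamma(\mu)=\max_i\log\mu_i-\sum_i\mu_i\log\mu_i\in[0,\log n].\tag{2}$$

**Normalization.** Set
$$t=\beta/\sqrt n,\qquad L=\sqrt{2\log n}.$$
For $f\in\mathbb R^n$, let $|f|$ be its Euclidean norm, $\langle f\rangle=\frac1n\sum_i f_i$, and $\|f\|=\langle f^2\rangle^{1/2}$. Products and functions of vectors are entrywise. For a pair of strategies, put
$$X=n\mu,\quad Y=n\nu,\quad r=\|X\|,\quad s=\|Y\|,\quad \operatorname{Ent}X=\langle X\log X\rangle,$$
and let $m=\log X-\operatorname{Ent}X$ and $m'=\log Y-\operatorname{Ent}Y$. Then $r\ge1$, $0\le\operatorname{Ent}X\le2\log r$, and $\Gamma(\mu)=\max_i m_i$. Throughout, $Z$ is a standard Gaussian variable.

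### 3.2 PROBLEM STATEMENT

From now on the entries of $A$ are independent standard Gaussians. We seek the asymptotics of $\mathrm{NI}_\beta$ as $n\to\infty$, for an arbitrary sequence $\beta=\beta_n$.

Passing to subsequences, we may assume that $t\to t_0\in[0,\infty]$. Except in Section 7, implicit constants may depend on $t_0$.

## 4 REDUCTION TO A SINGLE-PLAYER EQUATION

We first replace the matrix by two Gaussian vectors. We then estimate the averages and the extreme coordinate that determine $\Gamma$. The four lemmas of this section are proved in Appendices A–C.

### 4.1 AN AUXILIARY GAME

Let $h,g\in\mathbb R^n$ be independent standard Gaussian vectors. For nonnegative $X,Y$ of mean one, define
$$\Phi(X,Y)=\|X\|\langle gY\rangle-\|Y\|\langle hX\rangle+t^{-1}(\operatorname{Ent}X-\operatorname{Ent}Y).$$
Put $p=\langle gY\rangle/s$ and $q=\langle hX\rangle/r$. Call $(X,Y)$ a *regular equilibrium* if $p,q>0$ and
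$$\log X=ts\,(h-pX/r)+\text{const},\qquad \log Y=tr\,(g-qY/s)+\text{const}.\tag{3}$$

At such a pair, $\Phi(\cdot,Y)$ is strictly convex, $\Phi(X,\cdot)$ is strictly concave, and (3) gives their first-order conditions. So the pair is a saddle point. There is at most one regular equilibrium, since any two satisfy
$$\Phi(X,Y)\le\Phi(X',Y)\le\Phi(X',Y')\le\Phi(X,Y')\le\Phi(X,Y),$$
and equality forces $X=X'$ and $Y=Y'$.

Write
$$\sigma=ts,\qquad\kappa=p/r,\qquad\rho=p-q.$$
Subtracting its $X$-weighted average from the first equation in (3) gives
$$m_i/\sigma+\kappa X_i=h_i+\rho r.\tag{4}$$
The left side increases with $X_i$. Hence $\Gamma=\max_i m_i$ solves
$$\frac{\Gamma}{\sigma}+\kappa\,e^{\operatorname{Ent}X}e^{\Gamma}=\max_i h_i+\rho r.\tag{5}$$
The exponential term is the opponent's reaction: the more weight an action receives, the more it is punished.

**Lemma 1 (Change of measure).** *For every $n$ and $\beta$ there is a weight $W=W(h,g)$ with*
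$$\mathbb EW=1,\qquad 0\le W\le\sqrt{2\pi n}\,(\|h\|+\|g\|),$$
*such that, under $\widetilde{\mathbb P}=W\cdot\mathbb P$, the regular equilibrium exists almost surely and has the law of $(n\mu^\beta,n\nu^\beta)$.*

### 4.2 REDUCTION: AVERAGES AND EXTREMES

Fix $D\ge1$ and let $\delta=n^{-1/5}$. Let $\mathcal G$ be the event that the regular equilibrium exists and that both $f=h$ and $f=g$ satisfy
$$\mathcal W_2\big(\mathrm{emp}(f),N(0,1)\big)\le\delta,\qquad\langle e^{|f|}\rangle\le3,\qquad L-1\le\max_i f_i\le(D+1)L.\tag{6}$$
Here $\mathrm{emp}(f)$ is the empirical law of the entries, $\mathcal W_2$ is the quadratic Wasserstein distance, and $e^{|f|}$ is taken entrywise.

Under $\mathbb P$, these conditions fail with probability $O(n^{-D-1})$:

- For the first, use $\mathbb E\mathcal W_2^2=O(n^{-1/2})$ [7, Theorem 1] and Gaussian concentration. The distance is $n^{-1/2}$-Lipschitz in $f$.
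- For the second, $e^{|Z|}$ has mean below 3 and moments of all orders.
- The third follows from Gaussian tail bounds, including $n\,\mathbb P(Z>L-1)\gtrsim e^L/L$.

The event $\|h\|+\|g\|>4$ contributes an exponentially small amount to $\mathbb EW$. Thus Lemma 1 gives, uniformly in $\beta$,
$$\widetilde{\mathbb P}(\mathcal G^c)=O(n^{-D}).\tag{7}$$
On $\mathcal G$ we have $0<p,q\le2$. The next two lemmas describe the coefficients of (5) more precisely.

**Lemma 2 (Limit profile).** *For each $t_0\in(0,\infty)$ there is a unique positive, square-integrable function $x$ of $Z$ such that $\mathbb Ex=1$ and*
$$t_0^{-1}\log x+\lambda x=RZ+\text{const},\qquad R=(\mathbb Ex^2)^{1/2},\quad\lambda=\mathbb E[Zx]/R>0.\tag{8}$$

For $t_0=\infty$ we set $x=\sqrt{2\pi}\,Z_+$. The same definitions then give $R=\sqrt\pi$ and $\lambda=1/\sqrt2$.

**Lemma 3 (Averages).** *The following hold uniformly on $\mathcal G$.*

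*(a) If $t_0>0$, then $r,s\to R$, $\;p,q\to\lambda$, and $\operatorname{Ent}X,\operatorname{Ent}Y\to\mathbb E[x\log x]$.*

*(b) If $t_0=0$, then $r,s\to1$ and $\operatorname{Ent}X,\operatorname{Ent}Y\to0$. Moreover $p\asymp q\asymp t$ whenever $t\ge1/L$.*

It remains to locate $\max_i h_i$. A weight of size $\sqrt n$ could move it from $\sqrt{2\log n}$ to nearly $\sqrt{3\log n}$, which would change the constants in our results. The key estimate excludes this, however low the temperature.

**Lemma 4 (Largest field).** *There is a constant $K$ such that*
$$\widetilde{\mathbb P}\Big(\mathcal G\cap\big\{\max_i h_i>L+K\text{ or }\max_j g_j>L+K\big\}\Big)=O(e^{-L}).$$

The proof lowers one unusually large weight to an ordinary size, keeping the ratios of the other weights fixed. This move increases the density of the QRE by a factor of at least $e^{h_i^2/2-O(L)}$, so the starting configuration must be rare.

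## 5 LOW AND INTERMEDIATE TEMPERATURES

For $t_0\in(0,\infty]$, use the profile above to define
$$c(t_0)=\log\frac{2R^2}{\lambda^2}-2\,\mathbb E[x\log x].$$

**Proposition 5.** *If $\beta/\sqrt n\to t_0\in(0,\infty]$, then*
$$\beta\,\mathrm{NI}_\beta-\log\log n\longrightarrow c(t_0)\quad\text{in }L^1 .$$
*The constant $c(\infty)$ is Euler's constant $\gamma$. In addition, $n\max_i\mu_i^\beta/L\to R/\lambda$ in probability.*

*Proof.* By Lemma 1 we may work under $\widetilde{\mathbb P}$. By (7) and Lemmas 3 and 4, the right side of (5) is $L+O(1)$ outside an event of probability $O(e^{-L})$.

Since $\Gamma\ge0$ and $\kappa\to\lambda/R$, equation (5) gives $e^\Gamma=O(L)$. As $\sigma$ is bounded below, $\Gamma/\sigma=O(\log L)$. Therefore
$$\max_iX_i=e^{\Gamma+\operatorname{Ent}X}=(1+o(1))\,RL/\lambda ,$$
that is, $\Gamma=\log(RL/\lambda)-\mathbb E[x\log x]+o(1)$. The same holds for the other player, and (2) gives the limit. The exceptional event contributes $O(e^{-L}\log n)=o(1)$ to the $L^1$ error.

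For $t_0=\infty$, weighting the law of $Z$ by $x$ makes $Z^2/2$ a standard exponential variable, whose logarithm has mean $-\gamma$. Hence $2\,\mathbb E[x\log x]=\log(4\pi)-\gamma$. Since $2R^2/\lambda^2=4\pi$, we get $c(\infty)=\gamma$. □

**Remark 6 (The reaction changes the rate).** Fix $t>0$ and freeze the opponent at the uniform strategy. The Gibbs response is then proportional to $e^{th_i}$ with independent standard Gaussian $h_i$, and it has $\Gamma\sim t\sqrt{2\log n}$. At equilibrium, $\Gamma$ is only $\frac12\log\log n+O(1)$. So independent single-player problems give the correct worst-case rate [16], but not the correct typical rate.

## 6 HIGH TEMPERATURES

When $t\to0$, either term on the left of (5) can dominate.

**Proposition 7.** *If $t=\beta/\sqrt n\to0$, then*
$$\frac{\beta\,\mathrm{NI}_\beta}{2\min\{tL,\ \log(L/t)\}}\longrightarrow1\quad\text{in probability}.$$

*Proof.* By Lemmas 3(b) and 4, with probability tending to one, (5) reads
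$$(1+o(1))\big(\Gamma/t+\kappa e^\Gamma\big)=L .$$
In particular $\Gamma\le(1+o(1))tL$.

If $t\le1/L$, then $\kappa e^\Gamma=O(1)$. So $\Gamma\sim tL$, which is the smaller of the two terms in the minimum.

If $t\ge1/L$, then $\kappa\asymp t$, so also $\Gamma\le\log(L/t)+O(1)$. Suppose that $\Gamma\le(1-\varepsilon)\min\{tL,\log(L/t)\}$ for a fixed $\varepsilon>0$. Then
$$\Gamma/t+\kappa e^\Gamma\le(1-\varepsilon)L+O\big(L\,(t/L)^\varepsilon\big),$$
a contradiction for large $n$. Adding the two players' terms finishes the proof. □

**Remark 8 (Threshold).** Uniform play has gap $(2+o(1))L/\sqrt n$. The two terms in the minimum cross at $t\sim(\log\log n)/L$. Thus the QRE is, to leading order, as exploitable as uniform play until $\beta\sim\sqrt{n/(2\log n)}\,\log\log n$.

## 7 ALL TEMPERATURES AT ONCE

The worst-case bound $\beta\,\mathrm{NI}_\beta\le2\log n$ holds for all $\beta$ simultaneously. Its counterpart for a typical game is as follows.

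**Proposition 9.** *In probability,*
$$\frac{\sup_{\beta>0}\beta\,\mathrm{NI}_\beta}{\log\log n}\longrightarrow2 .$$
*There is also an absolute constant $C$ such that, with probability tending to one, $|\beta\,\mathrm{NI}_\beta-\log\log n|\le C$ for every $\beta\ge\sqrt n$.*

The supremum is unchanged when $A$ is rescaled. The first statement therefore also covers Gaussian games divided by their largest absolute entry, which lie in the bounded class of [16].

We pass from a grid of temperatures to the whole path with the following lemma, proved in Appendix D.

**Lemma 10.** *(a) For any matrix and any $\beta<\beta'$,*
$$|\mu^{\beta'}-\mu^\beta|_1^2+|\nu^{\beta'}-\nu^\beta|_1^2\le2(\beta'/\beta-1)\log n .$$
*(b) For the Gaussian game, the set of pairs with $\mathrm{NI}\le n^{-6}$ has expected $\ell^1$-diameter $O(n^{-3/2})$.*

*Proof of Proposition 9.* Take $D=4$. On $\mathcal G$, the right side of (5) lies between $L-O(1)$ and $O(L)$. The arguments of Sections 5 and 6, now without Lemma 4, give $e^\Gamma\asymp L$ if $t_0>0$ and $e^\Gamma=O(L^2)$ if $t_0=0$.

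Every sequence of values of $t$ has a subsequence converging in $[0,\infty]$. Hence there is one constant $C$ such that, for large $n$ and on $\mathcal G$,
$$\Gamma\le2\log L+C\ \text{ for all }t>0,\qquad|\Gamma-\log L|\le C\ \text{ for all }t\ge1 .$$
By Lemma 1 and (7), the QRE at any one temperature violates these bounds with probability $O(n^{-4})$.

Apply a union bound over a geometric grid of ratio $1+n^{-3}$ that contains $\sqrt n$ and covers $[n^{-1},n^7]$. This grid has $O(n^3\log n)$ points.

A change of $o(1/n)$ in $\ell^1$ changes $\Gamma(\mu)$ by $o(1)$, because $\max_i\mu_i\ge1/n$ and the entropy changes by $o(1)$. Lemma 10(a) therefore extends the bounds between grid points. Lemma 10(b) extends them to $\beta\ge n^7$, where $\mathrm{NI}_\beta\le n^{-6}$ by (2). For $\beta\le1/n$ we have $\beta\,\mathrm{NI}_\beta\le2\max|A_{ij}|/n\to0$.

This proves the second statement and the upper bound in the first. The lower bound is Proposition 7 at $t=(\log\log n)/L$. □

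**Corollary 11.** *Every Nash equilibrium $(\mu^*,\nu^*)$ of the Gaussian game satisfies, in probability,*
$$\max_i\mu_i^*=(2+o(1))\frac{\sqrt{\pi\log n}}{n}.$$

*Proof.* Apply Proposition 5 with $\beta=n^7$, where $R/\lambda=\sqrt{2\pi}$, and then Lemma 10(b). □

## 8 DISCUSSION AND CONCLUSION

Typical games have a different rate from worst-case games. For a target gap $\varepsilon\le n^{-1/2}$, a Gaussian game calls for $\beta\sim\varepsilon^{-1}\log\log n$, whereas the worst case calls for $\beta\asymp\varepsilon^{-1}\log n$. The gain comes from the opponent's reaction. For $\beta\gtrsim\sqrt n$, it makes the largest weights grow linearly in the underlying field instead of exponentially.

Our results are asymptotic, and we make no claim about their accuracy at $n=20$. Three extensions remain open. First, the proof uses Gaussian conditioning, so bounded independent entries need another argument. Second, we have treated only square games. Third, Lemma 4 locates the largest field to within $O(1)$, while a limit law for the fluctuations of the gap would need precision $o(1/L)$.

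## A PROOF OF THE CHANGE OF MEASURE (SECTION 4.1)

Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. Put
$$\hat\mu=\mu/|\mu|,\qquad\Pi_\mu=I-\hat\mu\hat\mu^\top,\qquad C_\mu=\operatorname{diag}(\mu)-\mu\mu^\top,$$
and likewise for $\nu$. Parametrize positive strategies by $u=P\log\mu$ and $v=P\log\nu$, so that $d\mu=C_\mu\,du$ and $d\nu=C_\nu\,dv$. To each $(u,v,\rho)\in\mathbf 1^\perp\times\mathbf 1^\perp\times\mathbb R$ associate
$$\xi=\rho r-\frac{m}{ts},\qquad\eta=\rho s+\frac{m'}{tr},\qquad B=\xi\hat\nu^\top+\hat\mu\eta^\top-\sqrt n\,\rho\,\hat\mu\hat\nu^\top.\tag{9}$$
With $G$ a standard Gaussian matrix, define
$$\Delta_{\mu,\nu}(M)=\det(I+\beta^2C_\mu MC_\nu M^\top),$$
$$\mathcal D=\mathbb E\,\Delta_{\mu,\nu}(B+\Pi_\mu G\Pi_\nu),\qquad\mathcal K=(rs)^{2-n}e^{-(|\xi|^2+|\eta|^2)/2}.$$

**Lemma 12 (Lemma 1, with the density).** *At the QRE, set $\rho=\hat\mu^\top A\hat\nu/\sqrt n$. Then $(u,v,\rho)$ has density*
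$$f=c_{n,t}\,e^{n\rho^2/2}\,\mathcal K\,\mathcal D.\tag{10}$$
*There is a weight $W$ as in Lemma 1 under which the triple $(u,v,p-q)$ of the regular equilibrium has the same density.*

*Proof.* We use the Kac–Rice formula in the following form (see [2, Chapter 6]). Let $\omega$ be a standard Gaussian vector. Let $F(z,\omega)\in\mathbb R^d$ be smooth, and affine and onto in $\omega$ for each $z\in\mathbb R^d$. Then, for Borel $\chi\ge0$,
$$\mathbb E\sum_{z:F(z,\omega)=0}\chi(z,\omega)=\int \pi_z(0)\,\mathbb E\big[\chi(z,\omega)\,|\det\partial_zF|\ \big|\ F(z,\omega)=0\big]\,dz,$$
where $\pi_z$ is the density of $F(z,\omega)$. In this setting it is the area formula for the projection of the manifold $\{F=0\}$ onto $\omega$, together with Sard's theorem.

**Stage 1: the Gaussian factor.** Both (1) and (3) say that
$$F=(u+ts\,P\xi,\ v-tr\,P\eta)$$
vanishes. Here $(\xi,\eta)=(A\hat\nu,A^\top\hat\mu)$ in the matrix game, and $(\xi,\eta)=(pX/r-h,\ g-qY/s)$ in the auxiliary game. In both, $\hat\mu\cdot\xi=\hat\nu\cdot\eta=\sqrt n\rho$. Given $\rho$, the equation $F=0$ is therefore equivalent to the formulas for $\xi,\eta$ in (9).

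Fix $(u,v)$. In both games, $\Pi_\mu\xi$ and $\Pi_\nu\eta$ are independent standard Gaussians on $\mu^\perp$ and $\nu^\perp$. In the matrix game they are independent of the standard Gaussian $\sqrt n\rho$. In the auxiliary game they are independent of the standard Gaussian pair $(p',q')=\sqrt n\,(p,q)$.

The map $P:\mu^\perp\to\mathbf 1^\perp$ has Jacobian $1/r$, the cosine of the angle between $\mu$ and $\mathbf 1$. So in both games the density of $F$ at zero, given these scalar variables, is
$$(2\pi t^2)^{1-n}\,e^{n\rho^2}\,\mathcal K.\tag{11}$$

**Stage 2: the Jacobians.** Write
$$J(M)=\begin{pmatrix}0&M\\-M^\top&0\end{pmatrix},\qquad T=I+J\big(\beta C_\mu^{1/2}BC_\nu^{1/2}\big),$$
and let $\Sigma_1=\beta C_\mu^{1/2}\Pi_\mu C_\mu^{1/2}$ and $\Sigma_2=\beta C_\nu^{1/2}\Pi_\nu C_\nu^{1/2}$.

In the matrix game, $\det\partial F=\Delta_{\mu,\nu}(A)$. Given $(\xi,\eta)$, the matrix $A$ has the law of $B+\Pi_\mu G\Pi_\nu$. Since the QRE is unique, Kac–Rice and (11) give (10).

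In the auxiliary game,
$$F=\Big(u+\beta P\big[(g\cdot\nu)\hat\mu-|\nu|h\big],\ \ v-\beta P\big[|\mu|g-(h\cdot\mu)\hat\nu\big]\Big).$$
At a zero we have $\hat\mu g^\top-h\hat\nu^\top=B$. Differentiation gives $\det\partial F=Q(p's/r,\ q'r/s)$, where
$$Q(a,b)=\det\big(T+\operatorname{diag}(a\Sigma_1,b\Sigma_2)\big)=\sum_{j,k}Q_{jk}\,a^jb^k .$$
The coefficients $Q_{jk}$ depend only on $(u,v,\rho)$.

**Stage 3: comparing them.** We claim that
$$Q_{jk}\ge0,\qquad Q_{00}>0,\qquad\mathcal D=\sum_kk!\,Q_{kk}.\tag{12}$$
Diagonalize $\Sigma_1$ and $\Sigma_2$ orthogonally, with eigenvalues $\alpha_i,\alpha'_j\ge0$, and write $\alpha_I=\prod_{i\in I}\alpha_i$. Then
$$Q(a,b)=\sum_{I,I'}a^{|I|}b^{|I'|}\alpha_I\alpha'_{I'}\,T[I,I'],$$
where $T[I,I']$ is the principal minor that omits $I$ from the first block and $I'$ from the second. These minors are positive, because $T-I$ is skew-symmetric.

In the same bases, $\mathcal D=\mathbb E\det(T+J(N))$, where the $N_{ij}$ are independent centered Gaussians of variance $\alpha_i\alpha'_j$. Expand this determinant in the minors of $J(N)$. Each nonzero minor is, up to sign, a product of two minors of $N$. Distinct minors of $N$ are orthogonal in $L^2$. Only the principal terms $(\det N_{I,I'})^2\,T[I,I']$ with $|I|=|I'|=k$ survive, and $\mathbb E(\det N_{I,I'})^2=k!\,\alpha_I\alpha'_{I'}$. This proves (12).

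**Stage 4: the weight.** Let $W=0$ if there is no regular equilibrium. Otherwise set
$$W=\sqrt{2\pi}\,(p'+q')\,\frac{\sum_kQ_{kk}(p'q')^k}{Q(p's/r,\ q'r/s)}.$$
The fraction is at most one by (12), which gives the stated bound on $W$.

Apply Kac–Rice to the zeros with $p,q>0$, of which there is at most one. The denominator of $W$ cancels the Jacobian. The map $(p',q')\mapsto(y,z)=(p'-q',\,p'q')$ is a bijection from $(0,\infty)^2$ onto $\mathbb R\times(0,\infty)$. With $\varphi$ the standard Gaussian density,
$$\sqrt{2\pi}\,(p'+q')\,\varphi(p')\varphi(q')\,dp'\,dq'=\varphi(y)\,e^{-z}\,dy\,dz .$$
Integrating over $z$ turns $\sum_kQ_{kk}z^k$ into $\mathcal D$. Since $y=\sqrt n\rho$, the weighted law of $(u,v,\rho)$ is (10). In particular $\mathbb EW=1$. □

## B PROOFS FOR THE AVERAGES (SECTION 4.2)

### B.1 PROOF OF LEMMA 2

Let $\Omega$ be the inverse of $w\mapsto w+\log w$, so that $\Omega'=\Omega/(1+\Omega)$. For $\sigma>0$ and $a\in\mathbb R$, let $w=\Omega(\sigma Z+a)$ and consider
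$$\frac{\mathbb Ew^2}{\mathbb E[w/(1+w)]}.$$
This is the mean of the increasing function $\Omega(1+\Omega)$ under the law $N(a,\sigma^2)$ reweighted by $\Omega'$. These laws increase with $a$ in likelihood ratio order. The ratio is therefore strictly increasing in $a$, and it runs continuously from $0$ to $\infty$. Let $a(\sigma)$ be the point where it equals $\sigma^2$. Then $a(\sigma)$ is continuous, and so is
$$\mathsf t(\sigma)=\frac{\sigma\,\mathbb Ew}{(\mathbb Ew^2)^{1/2}}=\frac{\mathbb Ew}{(\mathbb E[w/(1+w)])^{1/2}}\in[\mathbb Ew,\ \sigma].$$

Clearly $\mathsf t(\sigma)\to0$ as $\sigma\to0$. As $\sigma\to\infty$, we have $\Omega(\sigma(Z-1))/\sigma\to(Z-1)_+$ in $L^2$, and
$$\mathbb E(Z-1)_+^2<\mathbb E[Z(Z-1)_+]=\mathbb P(Z>1).$$
So the ratio at $a=-\sigma$ is eventually below $\sigma^2$. Hence $a(\sigma)>-\sigma$ and $\mathsf t(\sigma)\ge\mathbb Ew\to\infty$.

Choose $\sigma$ with $\mathsf t(\sigma)=t_0$ and put $x=w/\mathbb Ew$. Then $R=\sigma/t_0$. Gaussian integration by parts gives $\mathbb E[Zx]=\sigma\,\mathbb Ew/t_0^2$, so $\lambda=\mathbb Ew/t_0$. The identity $w+\log w=\sigma Z+a$ is now (8).

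For uniqueness, any solution makes $(x,x)$ a regular equilibrium of $\Phi$ on $L^2$, with $h=g=Z$ and $t=t_0$. The argument of Section 4.1 applies. □

### B.2 PROOF OF LEMMA 3

Sort $h$ and $g$ separately, and regard $h,X,g,Y$ as step functions on $[0,1]$. Realize $Z$ as the Gaussian quantile function. Then (6) gives $\|h-Z\|,\|g-Z\|\le\delta$.

By convexity and (3), $(X,Y)$ remains a saddle point among all probability densities in $L^2[0,1]$. Thus $\Phi(X,x)\le\Phi(x,Y)$ for every such density $x$. Replacing $h$ and $g$ by $Z$ gives
$$S(X)+S(Y)\le2\delta\|x\|(r+s),\tag{13}$$
where
$$S(X)=\|X\|\langle Zx\rangle-\|x\|\langle ZX\rangle+t^{-1}(\operatorname{Ent}X-\operatorname{Ent}x).$$

**Part (a).** Take $x$ to be the profile at $t_0$. We have
$$R\langle ZX\rangle\le\lambda\langle xX\rangle+t_0^{-1}(\operatorname{Ent}X-\operatorname{Ent}x).$$
For finite $t_0$, this follows by multiplying (8) by $X-x$ and using $\langle X\log x\rangle\le\operatorname{Ent}X$. For $t_0=\infty$, it follows from $RZ\le\lambda x$. Since $1/t\to1/t_0$ and $\operatorname{Ent}X\le2\log r$,
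$$S(X)\ge\lambda\big(rR-\langle xX\rangle\big)-o(r)=\tfrac12\lambda R\,r\,\|X/r-x/R\|^2-o(r).$$
So (13) yields
$$r\,\|X/r-x/R\|^2+s\,\|Y/s-x/R\|^2=o(r+s).$$

Say $r\ge s$. Then $\|X/r-x/R\|\to0$, and taking means gives $r\to R$. The right side is now $o(1)$, so also $\|Y/s-x/R\|\to0$ and $s\to R$. Thus $X,Y\to x$ in $L^2$, which implies (a).

**Part (b).** Take $x=1+4\delta\operatorname{sign}Z$, so that $\langle Zx\rangle\ge2\delta\|x\|$. Then (13) gives
$$\operatorname{Ent}X+\operatorname{Ent}Y\le2\operatorname{Ent}x+t\|x\|\big(\langle ZX\rangle+\langle ZY\rangle\big).$$
The Gibbs variational inequality gives $\langle ZX\rangle\le\operatorname{Ent}X+\frac12$. Hence both entropies tend to zero. By Pinsker's inequality, $X\to1$ in $L^1$.

By (3), $\log X_i=\psi(h_i)$ for a function $\psi$ with $\psi'=\sigma/(1+\sigma\kappa e^\psi)$. This function is increasing, concave and $\sigma$-Lipschitz. Each of the intervals $[-2,-1]$ and $[1,2]$ contains a fixed positive fraction of the $h_i$, and so contains a point where $\psi=o(1)$. Monotonicity and concavity then give
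$$\psi(z)\le o(1)\,(1+|z|)\quad\text{for all }z.$$
The exponential moment bound in (6) and Jensen's inequality imply $r\to1$. Likewise $s\to1$, so $\sigma\sim t$.

It follows that $(e^\psi)'\sim t$ on $[-2,2]$, and that $0<(e^\psi)'(z)\le2te^{|z|/2}$ everywhere. Using (6) again,
$$qr-\langle h\rangle=\frac1{2n^2}\sum_{i,j}(h_i-h_j)(X_i-X_j)\asymp t .$$
Since $\langle h\rangle=O(\delta)=o(1/L)$, we get $q\asymp t$ when $t\ge1/L$. The argument for $p$ is the same. □

## C PROOF OF THE LARGEST FIELD BOUND (LEMMA 4)

Put $\vartheta=\min(t,1)$. The notation $\widetilde O$ hides powers of $L$. No implicit constant below depends on $K$.

On $\mathcal G$, Lemma 3 gives
$$r,s,|\rho|,\kappa=O(1),\qquad\sigma\asymp t,\qquad\kappa\gtrsim\vartheta\ \text{ if }t\ge1/L .$$
Also $\operatorname{Ent}X=O(\vartheta)$. Indeed, it is bounded, and $\langle\log X\rangle\le0$ together with (4) gives $\operatorname{Ent}X\le-\langle m\rangle=O(\sigma)$.

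Let $\mathcal S$ be the set of triples $(u,v,\rho)$ that arise from some $(h,g)\in\mathcal G$ with $h_1>L+K$. As a Borel image, it is Lebesgue measurable. By Lemma 12, symmetry and a union bound, it suffices to prove
$$\int_{\mathcal S}f\le n^{-1}e^{-L}.\tag{14}$$

**The move.** Fix a point of $\mathcal S$ and a pair $(h,g)$ producing it. By (4),
$$L-O(1)\le m_1/\sigma+\kappa X_1\le O(L).$$
This forces $m_1>0$, since otherwise $X_1\le e^{\operatorname{Ent}X}=O(1)$. Hence $m_1=O(tL)$ and $\kappa X_1=O(L)$. Treating $t\le1/L$ and $t\ge1/L$ separately, we obtain
$$0\le\log X_1=O(\vartheta L),\qquad X_1=O(L^2).\tag{15}$$

Move along the line $\tau\mapsto(u+\tau Pe_1,v,\rho)$. This multiplies $\mu_1$ by $e^\tau$ and renormalizes. Decrease $\tau$ until $\log X_1$ reaches any prescribed value in $[-\vartheta,0]$.

Since $d\log X_1/d\tau=1-X_1/n$, the move has length $O(\vartheta L)$. The other weights are multiplied by a common factor $1+\widetilde O(1/n)$. Thus $r$ changes by $\widetilde O(1/n)$, and $m_1=O(\log L)$ throughout. As $d\operatorname{Ent}X/d\tau=X_1m_1/n$, the entropy stays $O(\vartheta)$.

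During the move, $\xi$ and $\eta$ are defined by (9), and $\kappa$ denotes its initial value. The numbers $s,\sigma,\rho$ do not change. We will show that
$$f(\text{end})\ge e^{h_1^2/2-O(L)}f(\text{start}).\tag{16}$$

**The Gaussian factor.** With dots denoting $\tau$-derivatives,
$$\dot r=\frac{X_1(X_1-r^2)}{nr},\qquad\dot m=e_1-\frac{X_1(1+m_1)}n\mathbf 1,$$
$$\dot\xi=\rho\dot r-\frac{\dot m}\sigma,\qquad\dot\eta=-(\eta-\rho s)\frac{\dot r}r.\tag{17}$$
Therefore
$$\frac{d\log\mathcal K}{d\tau}=\frac{\xi_1}\sigma-\langle\xi\rangle\frac{X_1(1+m_1)}\sigma+\frac{E}{r^2}\,X_1(X_1-r^2),$$
where
$$E=-1+\tfrac2n-\rho r\langle\xi\rangle+\langle\eta(\eta-\rho s)\rangle .$$

At the start, $\xi=\kappa X-h$ and $\eta=g-qY/s$. By (6), the quantities $\langle h\rangle$, $\langle g\rangle$ and $\langle g^2\rangle-1$ are all $O(\delta)$. So
$$\langle\xi\rangle=\kappa+O(\delta),\qquad E=-\rho p-2pq+q^2+\rho q+O(\delta)=-p^2+O(\delta).$$
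By (17) and $\sigma\ge\vartheta$, both change by only $\widetilde O(1/n)$ during the move. Hence, throughout,
$$\frac{d\log\mathcal K}{d\tau}=\frac{\rho r}\sigma-\frac{m_1}{\sigma^2}-\frac{\kappa X_1(1+m_1)}\sigma-\kappa^2X_1(X_1-r^2)+\widetilde O(\delta/\vartheta).$$

Set
$$k=m_1/\sigma+\kappa X_1,\qquad j=1/\sigma+\kappa X_1 .$$
We have $j\gtrsim1/\vartheta$. This comes from the first term when $t\le1$, and from the second when $t\ge1$, because $X_1\ge1/e$. The derivative now factors:
$$\frac{d\log\mathcal K}{d\tau}=-kj+\frac{\rho r}\sigma+\kappa^2r^2X_1+\widetilde O(\delta/\vartheta)=-(k+O(1))\,j .$$

By (17), $\dot k=(1+\widetilde O(1/n))\,j$. So $k$ moves monotonically, from $h_1+\rho r$ at the start to $O(1)$ at the end, where $m_1=O(\vartheta)$. Thus $d\log\mathcal K/dk=-k+O(1)$, and integration gives
$$\log\mathcal K(\text{end})-\log\mathcal K(\text{start})=h_1^2/2+O(L).\tag{18}$$

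**The determinant factor.** We show that $\mathcal D$ loses at most a power of $L$, with no dependence on the size of $\beta$.

The quantity $\Delta_{\mu,\nu}(M)$ is the sum of the squares of all minors of $\beta C_\mu^{1/2}MC_\nu^{1/2}$, including the empty minor. It depends only on $PMP$. By Cauchy–Binet, each of these minors is affine in each row and in each column of $PMP$, in any orthonormal bases of $\mathbf 1^\perp$. Define
$$\mathcal D^*(\mu,B)=\mathbb E\,\Delta_{\mu,\nu}(B+G).$$

*(i) Removing the projections.* On $\mathbf 1^\perp$, the eigenvalues of $P\Pi_\mu P$ are $r^{-2},1,\dots,1$. So in suitable bases, $P\Pi_\mu G\Pi_\nu P$ is a standard Gaussian matrix with one row divided by $r$ and one column divided by $s$. For a standard Gaussian vector $\zeta$ we have $\mathbb E(a+b\cdot\zeta/r)^2=a^2+|b|^2/r^2$. Conditioning on the other rows, and then on the other columns, gives
$$(rs)^{-2}\,\mathcal D^*\le\mathcal D\le\mathcal D^* .$$

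*(ii) Changing $B$.* For real $a,b,y$,
$$\mathbb E\big(a+b(Z+y)\big)^2\le(1+|y|)^2\,\mathbb E(a+bZ)^2 .$$
Apply this once for each nonzero singular value of $P(B'-B)P$, in the corresponding singular bases. We get
$$\mathcal D^*(\mu,B')\ge\big(1+\|B'-B\|_{\rm op}\big)^{-2\operatorname{rank}(B'-B)}\,\mathcal D^*(\mu,B).$$
Let primes denote values at the end of the move. By (17), $|\xi'-\xi|=\widetilde O(1)$ and $|\eta'-\eta|=\widetilde O(n^{-1/2})$. Also $|\hat\mu'-\hat\mu|=\widetilde O(n^{-1/2})$ and $|\eta'|=O(\sqrt n)$. Hence
$$B'-B=(\xi'-\xi)\hat\nu^\top+(\hat\mu'-\hat\mu)(\eta'-\sqrt n\rho\,\hat\nu)^\top+\hat\mu(\eta'-\eta)^\top$$
has rank at most 3 and norm $\widetilde O(1)$.

*(iii) Changing $C_\mu$.* Write $\mu'=c\,(\theta\mu_1,\mu_2,\dots,\mu_n)$. Then $c\ge1$, and $L^{-2}\lesssim\theta\le1$ by (15). Let $\widetilde C=C_{\mu'}/c$. The identity
$$z^\top C_\mu z=\min_a\sum_i\mu_i(z_i-a)^2$$
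shows that $\theta C_\mu\preceq\widetilde C\preceq C_\mu$. The two forms $C_\mu$ and $\widetilde C$ agree on the hyperplane $z_1=\sum_i\mu_iz_i$, so their difference has rank at most one.

Take $N=\beta MC_\nu^{1/2}$. Then $I+N^\top\widetilde CN$ dominates $\theta(I+N^\top C_\mu N)$, and it differs from $I+N^\top C_\mu N$ in rank at most one. The ratio of these two determinants is therefore at least $\theta$. Since $C_{\mu'}\succeq\widetilde C$,
$$\Delta_{\mu',\nu}(M)\ge\theta\,\Delta_{\mu,\nu}(M)\quad\text{for every }M .$$

Together, (i)–(iii) give $\mathcal D(\text{end})\ge L^{-O(1)}\mathcal D(\text{start})$. With (10) and (18), this proves (16).

**Integration.** Consider any line in the direction $(Pe_1,0,0)$. By (15), its intersection with $\mathcal S$ has $\tau$-length $O(\vartheta L)$. The target segment $\log X_1\in[-\vartheta,0]$ has $\tau$-length at least $\vartheta$. Inequality (16) compares every point of the first set with every point of the second. Since $\int f=1$, Fubini's theorem gives
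$$\int_{\mathcal S}f\le O(L)\,e^{-(L+K)^2/2+O(L)}\le n^{-1}e^{-KL+O(L)} .$$
Taking $K$ large proves (14). □

## D PROOFS FOR ALL TEMPERATURES AT ONCE (SECTION 7)

*Proof of Lemma 10(a).* Let $(\mu,\nu)$ and $(\mu',\nu')$ be the QREs at $\beta$ and $\beta'$. By (1),
$$(\mu'-\mu)\cdot\log\frac{\mu'}\mu+(\nu'-\nu)\cdot\log\frac{\nu'}\nu=(\beta'-\beta)\big(\mu^\top A\nu'-\mu'^\top A\nu\big)\le(\beta'-\beta)\,\mathrm{NI}_\beta .$$
Apply Pinsker's inequality on the left and (2) on the right. □

*Proof of Lemma 10(b).* The argument is in the spirit of the isolation lemma [15]. Write $A=A'+\zeta\mathbf 1^\top$, where $\zeta$ is the vector of row means. Then $\zeta\sim N(0,I/n)$ is independent of $A'$. Given $A'$, the value of the game is
$$V(\zeta)=\min_\mu\Big[\max_j(A'^\top\mu)_j+\zeta\cdot\mu\Big].$$
This function is concave, with partial slopes in $[0,1]$.

If $\mathrm{NI}(\mu,\nu)\le\varepsilon$, then $\mu$ attains this minimum to within $\varepsilon$. So $V(\zeta\pm ae_i)\le V(\zeta)+\varepsilon\pm a\mu_i$ for every $a>0$. All possible values of $\mu_i$ therefore lie in one interval of length
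$$a^{-1}\big[2V(\zeta)-V(\zeta+ae_i)-V(\zeta-ae_i)+2\varepsilon\big].$$

The second difference is nonnegative, and its integral over $\zeta_i\in\mathbb R$ is at most $a^2$. The density of $\zeta_i$ is at most $\sqrt n$. Hence the expected length is at most $a\sqrt n+2\varepsilon/a$. Take $a=n^{-3}$ and $\varepsilon=n^{-6}$, sum over $i$, and argue in the same way for $\nu$. □
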